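# Fixed Calibration Norms Can Accelerate Federated Unlearning With One Local Step per Round

Claude

*Autonomous unpublished manuscript*

**Abstract**—Calibration-based federated unlearning (FU) takes the direction of each update from the remaining users and its length from a table of stored norms. We ask how much the number of rounds can be reduced by changing only this table. We consider smooth strongly convex losses with condition number $\kappa$, one local gradient step per round, exact uploads, and a known bound on the initial distance to the optimum. Calibration is then normalized gradient descent with predetermined step lengths, whose classical dimension-free guarantee is linear in $\kappa$. We construct an explicit table that halves the distance bound in $O(\kappa^{0.98})$ rounds in every dimension, without momentum or feedback from gradient magnitudes. We also prove that every non-increasing table fixed in advance needs $\Omega(\kappa)$ rounds in the worst case over losses and dimensions. The separation carries over to the wireless completion time. It is asymptotic, and the constants are large.

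**Index Terms**—Federated unlearning, norm calibration, normalized gradient descent, acceleration, lower bound.

## I. Introduction

When a user withdraws from federated learning (FL), its influence has to be removed from the trained model. FedEraser [2] does so by replaying the training run. The remaining users compute new updates, and the server rescales each one to the norm of an update stored during training. Chen *et al.* [1] combine this calibration with the distributed approximate Newton (DANE) method [3], [4] and minimize the resulting delay over a wireless uplink. The delay is the number of rounds times the duration of a round. Their resource allocation shortens each round, but their stated round count is at least $\kappa^2\ln(1/\epsilon_0)$ for relative accuracy $\epsilon_0$. This leaves open how few rounds the calibration update could need if its norms were chosen well.

With one local step per round, that update is normalized gradient descent with predetermined step lengths. The geometric lengths of Shor [5] and Goffin [6] halve the distance to the optimum in $O(\kappa)$ steps. For smooth convex losses, the standard guarantee after $N$ normalized steps is an objective gap of $O(1/N)$ [7].

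More is known when the *step size*, the scalar that multiplies the gradient, is prescribed. The silver schedule of Altschuler and Parrilo [8] has complexity $O(\kappa^{0.787})$ per halving. Related schedules can be composed [9] or stopped at any time [10], and the silver exponent is optimal for deterministic predetermined step sizes [11]–[13]. Rules that react to observed values and gradients are studied in [14], [15]. These guarantees do not cover a table of lengths. There the step size is the length divided by the gradient norm, so it is set by the loss and can be arbitrarily large.

We show that acceleration is nevertheless possible. All of our results assume one local step per round, exact uploads, and a known bound on the initial distance.

- We construct a table that halves the distance bound in $O(\kappa^{0.98})$ rounds for every smooth strongly convex loss. For smooth convex losses, it gives an objective gap of $O(N^{-50/49})$ within a prescribed budget of $N$ rounds. To our knowledge, these are the first dimension-free accelerated rates for normalized gradient descent with predetermined lengths and no momentum.
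- We prove that the best non-increasing table needs $\Theta(\kappa)$ rounds per halving in the worst case. The norms produced by gradient-descent training are non-increasing for every storage interval.
- We translate this separation into a factor of order at least $\kappa^{0.02}$ in the optimal delay of the resource model of [1].

A server that may use momentum needs only $O(\sqrt\kappa)$ rounds per halving [19]. Our subject is the calibration update itself, and our table is not meant as a practical schedule.

Section II gives the model, Section III constructs the table, and Section IV compares it with the baselines. Section V concludes, and the longer proofs are in the appendices. Table I collects the notation.

**TABLE I. Main Notations**

| Notation | Description |
|---|---|
| $F$, $w^*$ | Average retained loss and its minimizer |
| $\gamma$, $L$, $\kappa=L/\gamma$ | Strong convexity, smoothness, condition number |
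| $w_j$, $g_j$ | Model and gradient $\nabla F(w_j)$ in round $j$ |
| $R$ | Upper bound on the distance from $w_0$ to $w^*$ |
| $\rho_j$ | Calibration norm (step length) in round $j$ |
| $\mu_j$, $c_j$ | Effective and nominal step sizes |
| $S$ | Sum of the nominal step sizes |
| $\Gamma_j$ | Normalized bound on the gradient in round $j$ |

## II. System Model

### A. FL Model

A base station (BS) serves $K$ users with datasets of equal size. The loss $F_k$ of user $k$ is $\gamma$-strongly convex and $L$-smooth, the latter meaning that its gradient is $L$-Lipschitz. The model dimension is finite but unrestricted. Training starts from a data-independent model $w_0$, and the BS stores the users' updates at a fixed interval of rounds. The $j$-th stored update of user $k$ is $h_k^{(j)}$.

### B. FU Model

After one user leaves, the remaining set $\tilde{\mathcal K}$ must minimize $F=\frac1{K-1}\sum_{k\in\tilde{\mathcal K}}F_k$, starting again from $w_0$. In round $j$ of Algorithm 1 of [1], user $k$ runs gradient descent with step size $\delta>0$, from $h=0$, on

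$$
G_k(h)=F_k(w_j+h)-\big(\nabla F_k(w_j)-\xi g_j\big)^Th ,
$$

where $\xi>0$. It uploads the result $\hat h_k^{(j)}$, and the BS sets

$$
w_{j+1}=w_j+\frac1{K-1}\sum_{k\in\tilde{\mathcal K}}\|h_k^{(j)}\|\,\frac{\hat h_k^{(j)}}{\|\hat h_k^{(j)}\|}. \tag{1}
$$

We use one local step throughout. For $\delta=1/L$, this attains the local accuracy $\eta=1-1/\kappa$ in the sense of [1]. Since $\nabla G_k(0)=\xi g_j$, every user obtains $\hat h_k^{(j)}=-\delta\xi g_j$, and (1) becomes

$$
w_{j+1}=w_j-\rho_j\frac{g_j}{\|g_j\|}, \tag{2}
$$

where $\rho_j$ is the average stored norm. If $g_j=0$, the model is optimal and stays where it is.

A *table* is a sequence of positive numbers $\rho_0,\dots,\rho_{J-1}$, fixed before the first update and used in (2) in place of the stored norms.

### C. Computation and Transmission Model

As in [1], uploads are exact and the downlink time is ignored. An allocation of bandwidth, power, and processor frequency gives user $k$ a time $T_k^{\rm rd}$ and an energy $E_k^{\rm rd}$ per round. Neither depends on the table. Running $J$ rounds takes time $J\max_kT_k^{\rm rd}$ and requires $JE_k^{\rm rd}\le E_k^{\max}$ for all $k\in\tilde{\mathcal K}$. We write $T(J)$ for the optimal delay over all allocations that meet these energy budgets.

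## III. Norm Design for Delay Minimization

### A. Problem Formulation

Let $J^*(\kappa)$ be the least $J$ for which some table guarantees

$$
\|w_J-w^*\|\le R/2 \tag{3}
$$

for every $\gamma$-strongly convex, $L$-smooth $F$ with $\|w_0-w^*\|\le R$, in every dimension. Let $J^\downarrow(\kappa)$ be the same quantity for non-increasing tables. By scaling, both depend only on $\kappa$.

The difficulty is that the effective step size $\mu_j=\rho_j/\|g_j\|$ is outside our control. We first derive a gradient bound that, for given lengths, can only improve when the $\mu_j$ grow. An upper bound on $\|g_j\|$ is in turn a lower bound on $\mu_j$, so the two estimates can be propagated together.

### B. Gradient Bound for Arbitrary Step Sizes

*Lemma 1:* Let $F$ be convex and $L$-smooth, with a minimizer $w^*$ satisfying $\|w_0-w^*\|\le R$. Let $w_{j+1}=w_j-\mu_jg_j$ with arbitrary $\mu_j\ge0$, and put $\rho_j=\mu_j\|g_j\|$. For $n\ge0$ and $a>0$, define $\tau_j=a+\sum_{i=j}^{n-1}\mu_i$. Then

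$$
\|g_n\|^2\le(1+aL)^2\left(\frac{R^2}{\tau_0^2}+\sum_{j=0}^{n-1}\frac{\rho_j^2}{\tau_{j+1}^2}\right). \tag{4}
$$

*Proof:* See Appendix A. ∎

The proof uses earlier iterates as comparison points, an idea from last-iterate analyses of the subgradient method [16], [17]. Its invariant is modeled on the composability inequality of [9], with an added error term that admits arbitrary step sizes.

### C. From Nominal Step Sizes to Norms

Take positive numbers $c_0,\dots,c_{n-1}$ with sum $S$, called *nominal step sizes*. For $-1\le i<j\le n$, let

$$
d(i,j)=1+\sum_{i<l<j}c_l .
$$

Define positive numbers $\Gamma_0,\dots,\Gamma_n$ and a table by

$$
\Gamma_j^2=1.21\left(\frac1{d(-1,j)^2}+\sum_{i=0}^{j-1}\frac{c_i^2\Gamma_i^2}{d(i,j)^2}\right),\qquad \rho_j=R\,c_j\Gamma_j\quad(j<n). \tag{5}
$$

*Lemma 2:* Let $F$ and $R$ be as in Lemma 1. Iteration (2) with the table (5) satisfies $\|g_j\|\le10LR\,\Gamma_j$ for $0\le j\le n$.

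*Proof:* Put $a=1/(10L)$ and assume the claim for all $i<j$. If an earlier gradient is zero, then $g_j=0$. Otherwise $\mu_i=\rho_i/\|g_i\|\ge ac_i$ for all $i<j$. Apply Lemma 1 with terminal index $j$. We have $\tau_{i+1}\ge a\,d(i,j)$ for $-1\le i<j$, and $(1+aL)^2=1.21$. Hence (4) and (5) give $\|g_j\|\le R\Gamma_j/a$. ∎

Recursion (5) contains a feedback loop. A long step raises the subsequent bounds $\Gamma_j$, which lengthens the subsequent steps. The following condition keeps this effect bounded.

Set $c_{-1}=c_n=\infty$. We call the nominal step sizes *separated* if, for every $j\in\{-1,\dots,n\}$,

$$
\sum_{\substack{j<l<n\\ c_l\le c_j}}\frac{c_l^2}{d(j,l)^2}\le\frac1{25}
\qquad\text{and}\qquad
\sum_{\substack{0\le l<j\\ c_l\le c_j}}\frac{c_l^2}{d(l,j)^2}\le\frac1{25}. \tag{6}
$$

*Lemma 3:* If the nominal step sizes are separated, then

$$
\Gamma_n^2\le\frac{2.42}{(1+S)^2}\qquad\text{and}\qquad\sum_{j=0}^{n-1}\rho_j^2\le R^2 .
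$$

*Proof:* See Appendix B. ∎

### D. Construction of a Separated Sequence

It remains to find a separated sequence with sum $S$ and $o(S)$ terms. We obtain it from the gaps of a Cantor-type set.

Start from the *block* $[0,1]$. Divide it into the *cells* $[\frac1{m+1},\frac1m]$, $m\ge2$, and their mirror images under $x\mapsto1-x$. From each cell remove the open middle tenth, called its *gap*. Each cell leaves two new blocks, and the same construction is repeated in each of them after scaling.

Near the end of a block, the width of a cell is about the square of its distance from that end. This makes the sums in (6) converge. In an ordinary Cantor set, every scale would contribute the same amount.

> **Algorithm 1: Table Construction**
>
> **Input:** $S\ge1$ and $R>0$. Set $\sigma=1/400$.
>
> 1. Scale the construction above to $[0,S]$.
> 2. Take every gap longer than $\sigma$ as a *long piece*.
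> 3. Cut each remaining interval of $[0,S]$ into the fewest equal *short pieces* of length at most $\sigma$.
> 4. Let $c_0,\dots,c_{n-1}$ be the lengths of all pieces, from left to right.
> 5. Return the table (5).

*Lemma 4:* The nominal step sizes of Algorithm 1 are separated, have sum $S$, and number $n\le15000\,S^{0.98}$.

*Proof:* See Appendix C. ∎

### E. Complexity Analysis

Algorithm 1 runs offline and takes $O(n^2)$ arithmetic operations. Its output depends only on $S$ and $R$.

*Theorem 1:* Let $S\ge1$. Let $F$ be any convex $L$-smooth function, in any dimension, with a minimizer $w^*$ satisfying $\|w_0-w^*\|\le R$. After $n\le15000\,S^{0.98}$ rounds of (2) with the table of Algorithm 1,

$$
\|\nabla F(w_n)\|\le\frac{16LR}{S},\qquad F(w_n)-F(w^*)\le\frac{22LR^2}{S}. \tag{7}
$$

*Proof:* Lemmas 2–4 give $\|g_n\|\le11\sqrt2\,LR/S$. Since $g_j^T(w_j-w^*)\ge0$, round $j$ raises the squared distance to $w^*$ by at most $\rho_j^2$. Lemma 3 therefore gives $\|w_n-w^*\|\le\sqrt2R$. Finally, convexity gives $F(w_n)-F(w^*)\le\|g_n\|\|w_n-w^*\|$. ∎

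For a budget of $N\ge15000$ rounds, the choice $S=(N/15000)^{50/49}$ gives a gap of $O(LR^2N^{-50/49})$ without knowledge of $L$.

*Corollary 1:* We have $J^*(\kappa)\le15000\,(32\kappa)^{0.98}$. Moreover, let $F$ be $\gamma$-strongly convex and $L$-smooth, and let $0<\epsilon_0\le1/2$. A table that depends only on $\kappa$ and $\epsilon_0$, multiplied by the single number $\|g_0\|/\gamma$, attains

$$
F(w_J)-F(w^*)\le\epsilon_0\big(F(w_0)-F(w^*)\big)
$$

with $J=O\big(\kappa^{0.98}\log(\kappa/\epsilon_0)\big)$ rounds of (2).

*Proof:* Take $S=32\kappa$. Then (7) gives $\|g_n\|\le\gamma R/2$, and strong convexity gives (3).

For the second claim, $R=\|g_0\|/\gamma$ is a valid distance bound. Concatenate the tables for $R,R/2,\dots,R/2^{m-1}$. The final gradient has norm at most $2^{-m}\|g_0\|$. Since

$$
\frac{\|\nabla F(w)\|^2}{2L}\le F(w)-F(w^*)\le\frac{\|\nabla F(w)\|^2}{2\gamma},
$$

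the relative gap is at most $\kappa4^{-m}$. Take $m=\lceil\log_4(\kappa/\epsilon_0)\rceil$. ∎

The output in Corollary 1 is a function of $w_0$, the public parameters, and the retained losses. It therefore does not depend on the departed user's data, and no training history has to be stored.

## IV. Comparison With Baseline Schemes

### A. Non-Increasing Tables

For $\kappa\ge6$, Goffin's geometric table [6],

$$
\rho_j=\frac{2\sqrt\kappa}{\kappa+1}\left(\frac{\kappa-1}{\kappa+1}\right)^jR,
$$

guarantees $\|w_j-w^*\|\le\big(\frac{\kappa-1}{\kappa+1}\big)^jR$ for our class of losses. Thus $J^\downarrow(\kappa)=O(\kappa)$. No other non-increasing table improves on this order.

*Theorem 2:* Let $\kappa\ge201$, $R>0$, and $\rho_0\ge\dots\ge\rho_{J-1}>0$. There are a $\gamma$-strongly convex, $L$-smooth $F$ on $\mathbb R^{J+2}$ and a point $w_0$ with $\|w_0-w^*\|=R$ for which (2) satisfies

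$$
\|w_j-w^*\|\ge0.8\,R\left(1-\frac{40j}{\kappa-1}\right),\qquad 0\le j\le J. \tag{8}
$$

Consequently, $J^\downarrow(\kappa)\ge3(\kappa-1)/320$.

*Proof:* See Appendix D. ∎

### B. Stored Norms

Training with one local step is gradient descent with step size $\delta\xi$. For $\delta\xi\le2/L$ its update map is nonexpansive, so its update norms are non-increasing. Sampling them at any storage interval preserves this property. By Theorem 2, no such sequence gives an accelerated guarantee over the whole class of retained losses.

Stored norms can also fail on the instance that produced them. Let $F_k(w)=(w-b_k)^2/2$, with $b_k=1$ for the retained users and $b_k=1-K/2$ for the departing user. Take $w_0=0$, $\delta=1/2$, and $\xi=1$, and store every round. Training converges to $1/2$ with update norms $2^{-j-2}$. Calibration then retraces the training run, although the retained optimum is $1$, so the relative gap always exceeds $1/4$.

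In this example the ratios $\|h_k^{(j)}\|/\|\hat h_k^{(j)}\|$ equal $1/(2^j+1)$. Their maximum is $\beta=1/2$, so the condition $\xi\le\gamma/(L\beta)$ of [1, Lemma 1] holds while its conclusion fails. The proof in [1] uses the upper bound on these ratios at a step that needs a lower bound. None of our results relies on that lemma.

### C. Impact on the Completion Time

*Corollary 2:* In the model of Section II-C, suppose that $J^\downarrow(\kappa)$ rounds are feasible under the energy budgets. Then

$$
T\big(J^*(\kappa)\big)\le O(\kappa^{-0.02})\;T\big(J^\downarrow(\kappa)\big),
$$

with a constant independent of all channel and device parameters.

*Proof:* An allocation that meets the energy budgets for $J^\downarrow$ rounds also meets them for $J^*\le J^\downarrow$ rounds. Hence $T(J^*)\le(J^*/J^\downarrow)\,T(J^\downarrow)$. Apply Corollary 1 and Theorem 2. ∎

## V. Conclusion

With one local step per round and exact uploads, linear dependence on the condition number is not a limit of norm calibration. It is the exact worst-case order for non-increasing tables, whereas a non-monotone table needs only $O(\kappa^{0.98})$ rounds per halving.

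We have not determined the best exponent. The classical first-order lower bound [19] and Corollary 1 place it between $1/2$ and $0.98$. Our analysis also does not cover several local steps per round, for which the users' directions need not follow the gradient.

## Appendix A: Proof of Lemma 1

Let $y$ minimize $F(z)+\|z-w_n\|^2/(2a)$ and put $p=\nabla F(y)$, so that $w_n=y+ap$. Define

$$
X_j=\|p\|^2-\sum_{i=j}^{n-1}\frac{\rho_i^2}{\tau_{i+1}^2}.
$$

We show by backward induction on $j$ that, for every $z$,

$$
2\tau_j\big(F(y)-F(z)\big)+\tau_j^2X_j+\|y-z\|^2\le\|w_j-z\|^2. \tag{A.1}
$$

For $j=n$, expand $\|y+ap-z\|^2$ and use $p^T(y-z)\ge F(y)-F(z)$.

Assume (A.1) for $j+1$. Write $B=\tau_{j+1}$, $\mu=\mu_j$, and $D=F(w_j)-F(y)$. By convexity,

$$
\|w_{j+1}-z\|^2\le\|w_j-z\|^2-2\mu\big(F(w_j)-F(z)\big)+\rho_j^2 .
$$

Combining this with the induction hypothesis and $B^2X_{j+1}=B^2X_j+\rho_j^2$ gives

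$$
2(B+\mu)\big(F(y)-F(z)\big)+2\mu D+B^2X_j+\|y-z\|^2\le\|w_j-z\|^2. \tag{A.2}
$$

Since $\tau_j=B+\mu$, inequality (A.1) follows from (A.2) once we prove

$$
2D\ge(2B+\mu)X_j. \tag{A.3}
$$

Setting $z=w_j$ and then $z=y$ in (A.2) yields

$$
B^2X_j+\|w_j-y\|^2\le2BD,\qquad 2\mu D+B^2X_j\le\|w_j-y\|^2. \tag{A.4}
$$

The first inequality gives $2D\ge BX_j$. If $X_j\le0$, this implies (A.3).

If $X_j>0$, then $D>0$. Adding the two inequalities in (A.4) gives $B^2X_j\le(B-\mu)D$. Multiplying by $B+\mu$, we obtain

$$
B^2(B+\mu)X_j\le(B^2-\mu^2)D\le B^2D .
$$

Thus $D\ge(B+\mu)X_j$, which again implies (A.3). This completes the induction.

Taking $j=0$ and $z=w^*$ in (A.1) gives $X_0\le R^2/\tau_0^2$. Smoothness gives $\|g_n\|\le\|p\|+L\|w_n-y\|=(1+aL)\|p\|$. These two facts prove (4). ∎

## Appendix B: Proof of Lemma 3

We bound a sum over chains by its first term, in the spirit of the three-point kernel estimates of potential theory [18].

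Put $H(i,j)=1.21/d(i,j)^2$. A *chain* from $i$ to $j$ is a sequence $i=i_0<i_1<\dots<i_{m+1}=j$ with $m\ge0$. Its weight is

$$
\prod_{r=0}^{m}H(i_r,i_{r+1})\prod_{r=1}^{m}c_{i_r}^2 .
$$

Unrolling (5) shows that $\Gamma_n^2$ is the total weight of all chains from $-1$ to $n$.

Order the indices $-1,\dots,n$ by the value of $c_i$, breaking ties by index, and denote this order by $\prec$. Let $W(i,j)$ be the total weight of the chains from $i$ to $j$ whose interior indices all precede both $i$ and $j$ under $\prec$. Since $c_{-1}=c_n=\infty$, we have $\Gamma_n^2=W(-1,n)$. Splitting a chain at its $\prec$-largest interior index gives

$$
W(i,j)=H(i,j)+\sum_{l\in\Lambda}W(i,l)\,c_l^2\,W(l,j), \tag{B.1}
$$

where $\Lambda=\{l: i<l<j,\ l\prec i,\ l\prec j\}$.

We prove $W(i,j)\le2H(i,j)$ by induction on $j-i$. For $j-i=1$ the sum in (B.1) is empty. In general, put $u_l=c_l/d(i,l)$ and $v_l=c_l/d(l,j)$ for $l\in\Lambda$. By (6), the vectors $u$ and $v$ have Euclidean norm at most $1/5$. From $d(i,j)\le d(i,l)+c_l+d(l,j)$ we get

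$$
\chi_l:=\frac{c_l\,d(i,j)}{d(i,l)\,d(l,j)}\le u_l+v_l+u_lv_l .
$$

Hence $\|\chi\|\le\frac15+\frac15+\frac1{25}=0.44$. The induction hypothesis and (B.1) now give

$$
W(i,j)\le H(i,j)\big(1+4\cdot1.21\,\|\chi\|^2\big)\le1.94\,H(i,j).
$$

This completes the induction. Since $d(-1,n)=1+S$, the first claim follows.

For the second claim, use $d(i,n)\le1+S$ in (5) to obtain

$$
\Gamma_n^2\ge\frac{1.21}{(1+S)^2}\left(1+\frac1{R^2}\sum_{i=0}^{n-1}\rho_i^2\right).
$$

Comparing with the first claim gives $\sum_i\rho_i^2\le R^2$. ∎

## Appendix C: Proof of Lemma 4

Steps 1–3 concern the construction on $[0,1]$. Any two cells are nested or have disjoint interiors. We write $|I|$ for the length of a gap $I$. The sum of the $p$-th powers of the first-generation cell widths is

$$
Z(p)=2\sum_{m\ge2}\big(m(m+1)\big)^{-p}.
$$

*Step 1: Sums of gap lengths.* Each generation removes a tenth of the remaining length, so $\sum_I|I|=1$.

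For $m\ge2$ and $x\in[m,m+1]$, we have $m(m+1)\le1.5x^2$. Also $\int_m^{m+1}x^{-2}dx=1/(m(m+1))$. Therefore

$$
Z(0.98)\le2\cdot1.5^{0.02}\int_2^\infty x^{-1.96}\,dx=\frac{6^{0.02}}{0.96}<1.1 .
$$

From one generation to the next, the sum of $|I|^{0.98}$ is multiplied by

$$
2\cdot0.45^{0.98}\,Z(0.98)\le\frac{15}{16}\left(\frac{40}3\right)^{0.02}<0.99 .
$$

Summing the geometric series gives

$$
\sum_I|I|^{0.98}<\frac{0.1^{0.98}\cdot1.1}{0.01}<12. \tag{C.1}
$$

Next, $Z(2)=2(\pi^2/3-13/4)<0.08$. Let $q$ be the sum of $|I|^2$ over all gaps inside a cell scaled to unit width. This sum is finite and satisfies $q=0.01+2\cdot0.45^2Z(2)\,q$. Hence $q<0.0104$. The central gap contributes $0.01$, and all other gaps together contribute less than $0.0004$.

*Step 2: Gaps seen from the end of a block.* The cell $[\frac1{m+1},\frac1m]$ is at distance $\frac1{m+1}$ from $0$. Every cell in the right half is at distance at least $1/2$. Thus

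$$
\sum_I\frac{|I|^2}{\operatorname{dist}(0,I)^2}\le q\left(\sum_{m\ge2}\frac1{m^2}+2Z(2)\right)<0.0084. \tag{C.2}
$$

By scaling and symmetry, the same bound holds for the gaps of any block, seen from either of its ends.

*Step 3: Gaps seen from another gap.* Let $I$ be the central gap of a cell $P$ of width $\omega$. We claim that, on each side of $I$,

$$
\sum_{I':\,|I'|\le|I|}\frac{|I'|^2}{\operatorname{dist}(I,I')^2}<0.037. \tag{C.3}
$$

By symmetry, consider the right side. The gaps inside $P$ lie in the block adjacent to $I$, and contribute less than $0.0084$ by (C.2).

Every other gap $I'$ in the sum is the central gap of a cell of width at most $\omega$. Assign it to the largest cell $Q$ that contains it and has width at most $\omega$. Distinct cells obtained in this way have disjoint interiors, and all of them lie to the right of $P$.

Measure positions from the right end of $I$ and write $Q=[t,t+\omega']$. Then $t\ge0.45\omega\ge0.45\omega'$, which implies

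$$
\frac{t(t+\omega')}{(t+0.45\omega')^2}\le\left(\frac{t+0.5\omega'}{t+0.45\omega'}\right)^2<1.12,\qquad\frac{t+\omega'}t<3.25 .
$$

By Step 1, the gaps in $Q$ contribute at most

$$
\frac{0.01\,\omega'^2}{(t+0.45\omega')^2}+\frac{0.0004\,\omega'^2}{t^2}
\le\frac{0.0125\,\omega'^2}{t(t+\omega')}
\le0.0125\,\omega\int_Q\frac{dx}{x^2}.
$$

The cells $Q$ lie in $[0.45\omega,\infty)$, so their total is at most $0.0125/0.45<0.028$. Adding $0.0084$ proves (C.3).

*Step 4: Separation.* Scale to $[0,S]$, which leaves (C.2) and (C.3) unchanged. The pieces partition this interval, so their lengths sum to $S$. Identify the indices $-1$ and $n$ with the points $0$ and $S$. Then $d(i,j)$ is one plus the distance between pieces $i$ and $j$.

Fix one of the sums in (6). A short piece that occupies the distances $[t,t+c]$ from piece $j$ contributes

$$
\frac{c^2}{(1+t)^2}\le\sigma(1+\sigma)\int_t^{t+c}\frac{dx}{(1+x)^2}.
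$$

All short pieces together thus contribute at most $\sigma(1+\sigma)<0.003$.

Long pieces enter the sum only if piece $j$ is long or $j\in\{-1,n\}$. They then contribute less than $0.037$, by (C.3) or (C.2) respectively. The total is below $1/25$.

*Step 5: Number of pieces.* Let $Y=12(S/\sigma)^{0.98}$. By (C.1), there are at most $Y$ long pieces. The gap lengths sum to $S$, so the length outside the long pieces is

$$
\sum_{|I|\le\sigma}|I|\le\sigma^{0.02}\cdot12S^{0.98}=\sigma Y .
$$

This length lies in at most $Y+1$ intervals, which are cut into at most $2Y+1$ short pieces. Hence $n\le3Y+1\le15000\,S^{0.98}$. ∎

## Appendix D: Proof of Theorem 2

We use a chain of one-sided terms with activation thresholds. Such chains appear in lower bounds for predetermined step sizes; see [11, Sec. 2.2] and the work reviewed there. Here the thresholds are fitted to the step lengths.

Write $w=(y,x_0,\dots,x_J)$ and let $e_i$ be the unit vector of coordinate $x_i$. Put $\ell=(L-\gamma)/4$ and $\nu=5\gamma/\ell=20/(\kappa-1)\le0.1$. For thresholds $t_i\in[0,\infty]$, define

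$$
F(w)=\frac\gamma2\|w\|^2+\frac\ell2\sum_{i=0}^{J-1}\big(x_i-x_{i+1}-t_i\big)_+^2 ,
$$

where a term with $t_i=\infty$ is absent. The map $x\mapsto(x_i-x_{i+1})_i$ has norm at most $2$. Hence $F$ is $\gamma$-strongly convex and $L$-smooth, and $w^*=0$. Every retained user is given this loss.

We choose $t_j$ in round $j$. With $D_i=x_i-x_{i+1}$, we maintain two properties at $w_j$:

- (a) $x_i=0$ for $i>j$, and $x_j\ge\rho_j/5$ if $j<J$.
- (b) $D_i\le t_i$ for $i\le j-2$, and $D_{j-1}\le t_{j-1}-0.8\rho_{j-1}$ if $j\ge1$.

By (a), terms with index greater than $j$ have zero gradient at $w_j$, whatever their thresholds. Later choices therefore do not alter earlier rounds.

*Start.* If $\rho_0\le3R$, let $w_0$ have $y=0.8R$, $x_0=0.6R$, and all other coordinates zero. Then (a) and (b) hold for $j=0$. Call $y$ the *slow coordinate*.

If $\rho_0>3R$, let $w_0=Re_0$ and $t_0=0$. The gradient is $R\big((\gamma+\ell)e_0-\ell e_1\big)$ with $\ell\ge50\gamma$. Its direction is $a_0e_0-a_1e_1$ with $a_0\ge0.7$ and $a_1\ge0.5$. At $w_1$ we therefore have

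$$
x_0\le-1.1R,\qquad x_1\ge\rho_0/2,\qquad D_0\le R-1.2\rho_0\le-0.8\rho_0 .
$$

Thus (a) and (b) hold for $j=1$, and we continue from there with $x_0$ as the slow coordinate.

*Step.* Suppose (a) and (b) hold at $w_j$, with $j<J$ and $\rho_j\ge2\nu\|w_j\|$. Set $t_j=x_j-\rho_j/5\ge0$. Only term $j$ is active, so

$$
g_j=\frac\gamma\nu\,v,\qquad v=\nu w_j+\rho_j(e_j-e_{j+1}).
$$

Since $w_j^T(e_j-e_{j+1})=x_j\ge0$ and $\nu\|w_j\|\le\rho_j/2$, we have $\sqrt2\rho_j\le\|v\|\le2\rho_j$. Put $b=\rho_j/\|v\|\in[\frac12,\frac1{\sqrt2}]$ and $\theta=1-b\nu\in[1-\nu,1]$. Then

$$
w_{j+1}=\theta w_j-b\rho_j(e_j-e_{j+1}).
$$

The new value of $x_{j+1}$ is at least $\rho_j/2$, so (a) persists because the table is non-increasing. Using $0.9\le\theta\le1$ and $t_i\ge0$, the new differences satisfy

$$
\begin{aligned}
D_i'&=\theta D_i\le t_i &&(i\le j-2),\\
D_{j-1}'&=\theta D_{j-1}+b\rho_j\le t_{j-1}-0.72\rho_{j-1}+\rho_j/\sqrt2\le t_{j-1}&&(j\ge1),\\
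D_j'&=\theta x_j-2b\rho_j\le t_j-0.8\rho_j .
\end{aligned}
$$

Hence (b) persists. The slow coordinate is multiplied by $\theta\ge1-\nu$.

*Stop.* Let $m$ be the first index reached in this construction at which $m=J$ or $\rho_m<2\nu\|w_m\|$. Set all unassigned thresholds to $\infty$. For $j\le m$, the slow coordinate gives

$$
\|w_j\|\ge0.8R(1-\nu)^j\ge0.8R(1-\nu j).
$$

If $m<J$, every later step has length at most $\rho_m<2\nu\|w_m\|$. For $m<j\le J$ with $2\nu j\le1$, the triangle inequality gives

$$
\|w_j\|\ge\|w_m\|\big(1-2\nu(j-m)\big)\ge0.8R(1-2\nu j).
$$

For $2\nu j>1$ the bound is trivial. This proves (8).

Finally, (3) and (8) together require $40J/(\kappa-1)\ge3/8$, which is the stated bound on $J^\downarrow(\kappa)$. ∎
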